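# Faster Than Sampling After Training: Deterministic Estimation of the Expected Loss of Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected loss of a neural network is normally estimated by sampling, at a cost proportional to $\varepsilon^{-2}$ for error $\varepsilon$. Wu et al. (2026) gave a sample-free estimator that is faster by a factor of the width $n$. However, their guarantee requires independent Gaussian weights, so it is lost at the first gradient step. In this work, we obtain a guarantee that survives training. We consider networks of fixed depth with smooth activations, produced by any procedure that treats neurons symmetrically, keeps the weights at their natural scale, and depends stably on its randomness. For every accuracy $\varepsilon=n^{-K}$, a deterministic algorithm that reads only the final weights estimates the expected loss under Gaussian inputs in time $n^{O(1)}\varepsilon^{-2/3-\delta}$. Here $\delta>0$ is arbitrary, and the power of $n$ does not depend on $K$ or on the depth. The proof expands the loss in sums indexed by graphs, and shows that each sum is either negligible or has small treewidth. We verify the hypotheses for minibatch SGD on all layers of a deep network with an odd activation, and for mean-field gradient descent on a two-layer network, over training horizons up to $o(\log n)$.

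## 1 Introduction

When the input distribution of a network is known, its expected loss is an explicit function of the weights. In practice this function is still evaluated by Monte Carlo sampling, which takes time $\Theta(n^2\varepsilon^{-2})$ at width $n$. This cost is most restrictive when $\varepsilon$ must be very small, as in the study of rare failures.

Wu et al. [16] recently showed that sampling is not optimal. For fixed depth, polynomial activations and independent Gaussian weights, they reach mean squared error $O(\varepsilon^2)$ in time $O(n\varepsilon^{-2})$. Their motivation is to use such estimates during training. As they point out, their guarantees do not cover partially trained networks, which may explain why their estimator is less efficient than SGD in a distillation experiment.

The difficulty is that a gradient step makes every weight depend on all the others, so the layers can no longer be averaged one at a time. This leaves two questions:

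*(i) Can a sample-free estimator beat sampling on a trained network? (ii) Can it improve the exponent of $1/\varepsilon$?*

We answer both affirmatively for stable training procedures. We replace independence by two properties that gradient methods preserve. The first is that neurons are exchangeable. The second is that the weights depend on the initialization and the data in a Lipschitz manner. The second property bounds the Frobenius norm of the cumulant tensors of the weights, and the first forces this norm to be spread evenly over their entries.

We make three contributions.

1. We give a deterministic estimator with running time $n^{O(1)}\varepsilon^{-2/3-\delta}$ for symmetric and stable weight distributions. It does not need to know the distribution.
2. We bound graph sums of such dependent weights, and show that a sum of large treewidth is small.
3. We verify the hypotheses for deep networks trained by SGD, and for two-layer networks in the feature-learning regime.

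## 2 Related Work

**Sample-free estimation.** Cumulant propagation was proposed by Christiano, Neyman and Xu [5] and analyzed for random MLPs in [16], which is the closest work to ours. We share their use of cumulants, and of expansions of powers of the activation to handle repeated neurons. Their algorithm stores cumulant tensors, in full or in factorized form, and its exponent of $1/\varepsilon$ is that of sampling. Our hypotheses include the networks covered by their theorems. They also allow dependent weights and activations such as tanh and GELU.

**Gaussian equivalence after training.** A large gradient step adds a low-rank spike to the first layer [3]. Conditionally on the input coordinates along the spike, the features again admit a Gaussian description [7, 8]. We borrow this conditioning. Those works identify limits as $n\to\infty$, whereas we need the loss of one given network to every inverse-polynomial accuracy.

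**Graph sums and cumulant expansions.** Mingo and Speicher [12] bound graph sums of deterministic matrices. Their leading order is studied for permutation-invariant matrices in [11] and for independent entries in [10]. We need bounds that continue to improve as the graph becomes more complex. Our tools include Wick products [2], the iterated Poincaré inequality [1], and cumulant expansions by Gaussian integration by parts [4, 13]. Passing between injective and unrestricted sums in order to exploit treewidth is standard in subgraph counting [6]. The constant $2/3$ comes from the pathwidth bound of Fomin and Høie [9].

## 3 Problem formulation

### 3.1 Network model

The input $(x,\xi)$ is standard Gaussian in $\mathbb R^d\times\mathbb R^r$, where $d\le 2n$. The depth $L$ and the dimension $r\ge0$ are fixed. Each hidden layer has $n$ neurons, and

$$z^1=W^1x+U\xi+b^1,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=W^{l+1}h^l+b^{l+1},\qquad f=a^\top h^L.$$

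The coordinates $\xi$ contain the directions on which the label depends, and any directions in which the first layer has a large spike. We write $\theta$ for the collection of all parameters.

### 3.2 Training procedure

A training procedure is a map $g\mapsto\theta(g)$, where $g$ is a standard Gaussian vector of any finite dimension. The vector $g$ contains the initialization and may also contain the training inputs.

### 3.3 Evaluating an estimator

Given $\theta$, the task is to estimate

$$\mathcal L(\theta)=\mathbb E_{x,\xi}\,\psi\big(f(x,\xi),\xi\big).$$

For example, $\psi(t,\xi)=t$ gives the expected output, and $\psi(t,\xi)=(t-y(\xi))^2$ gives the test error. As in [16], errors are averaged over $\theta$. Running time counts real arithmetic operations. Square roots, exponentials, and evaluations of $\sigma$, $\psi$ and their derivatives have unit cost.

For a random variable $Y$ and a number $B$, we write $Y=\tilde O(B)$ if $\|Y\|_{L^p}\le C_{p,\tau}n^\tau B$ for all $p\ge1$ and $\tau>0$.

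## 4 Main results

We first state the assumptions, then build the estimator, and finally apply it to gradient methods.

### 4.1 Assumptions

**Assumption 4.1 (Symmetry).** Each hidden layer is divided into a fixed number of classes of equal size. The law of $\theta$ is invariant under relabeling the neurons within a class.

**Assumption 4.2 (Scale).** The norms $\|W^l\|_{\rm op}$ and $|a|$ are $\tilde O(1)$. The norms $|b^l|$ and $\|U\|_F$ are $\tilde O(\sqrt n)$.

**Assumption 4.3 (Stability).** The map

$$g\mapsto(\sqrt nW^1,\dots,\sqrt nW^L,\sqrt n\,a,U,b^1,\dots,b^L)$$

is locally Lipschitz, with matrices measured in Frobenius norm. Its Jacobian has operator norm $\tilde O(1)$.

At a standard initialization the Jacobian has constant norm. Symmetry and stability are restrictive only in combination: any fixed network is stable, and any network becomes symmetric after a random relabeling.

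**Assumption 4.4 (Activation and loss).** The functions $\sigma$ and $\psi$ are smooth. Every derivative of $\sigma$ has polynomial growth, and $|\partial^\beta\psi(t,\xi)|\le C_\beta(1+t^2+|\xi|^2)$ for every multi-index $\beta$.

### 4.2 Estimation faster than sampling

Until Theorem 4.10 we fix $\xi$ with $|\xi|\le\log n$ and absorb $U\xi$ into $b^1$. The assumptions are preserved, uniformly in $\xi$. Let $\Sigma=W^1W^{1\top}$.

A *diagram* $H$ is a finite connected loopless multigraph, independent of $n$, with the following decorations. Each vertex $v$ has a class and a weight vector $y^v\in\mathbb R^n$. Each edge $e$ either joins consecutive layers and carries the corresponding matrix $A_e=W^l$, or lies in the first layer and carries $A_e=\Sigma$. Define

$$\hom(H)=\sum_\iota\ \prod_v y^v_{\iota(v)}\prod_{e=uv}A_e(\iota(u),\iota(v)),$$

where $\iota$ labels each vertex by a neuron of its class. Let $\operatorname{inj}(H)$ be the same sum over injective labelings. Let $\operatorname{inj}_P(H)$ be the injective sum with the labels of a vertex set $P$ held fixed, or *pinned*.

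Grouping labelings by their coincidences gives

$$\hom(H)=\sum_\pi\operatorname{inj}(H/\pi).\tag{1}$$

Here $\pi$ runs over the ways of merging vertices of the same class. Weights multiply under merging, and a loop becomes a weight factor $\Sigma_{ii}$.

A weight $y$ is *tame* if it has the following properties.

- It is a function of $\theta$ and of auxiliary Gaussian vectors independent of $g$, and it commutes with class-preserving relabelings of the layers used by the diagram.
- It satisfies $|y|=\tilde O(\sqrt n)$.
- It is locally Lipschitz in all the Gaussian variables, with Jacobian $\tilde O(1)$.

A weight is *nearly tame* if its entries are within $\tilde O(n^{-1/2})$ of those of a tame weight.

We next define the graph parameter that controls the size of a diagram. Write $c(\cdot)$ for the cycle rank, that is, edges minus vertices plus components. Consider a partition of the edges of $H$ into connected *pieces* $Q$. Its *incidence graph* $I$ is the bipartite graph that joins each piece to its vertices. Minimizing over partitions, set

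$$\rho(H)=\min\Big\{2c(I)+\sum_Q\big(c(Q)-1\big)_+\Big\}.\tag{2}$$

**Lemma 4.5 (Size of a diagram).** If the weights are nearly tame, then $\operatorname{inj}(H)=\tilde O(n^{1-\rho(H)/2})$. If they are tame and $P\ne\emptyset$, then $\operatorname{inj}_P(H)=\tilde O(n^{(1-\rho(H)-|P|)/2})$.

*Proof.* We expand in Wick products and bound the joint cumulants of the weights. See Appendix A. ∎

**Lemma 4.6 (Treewidth of a diagram).** We have $\operatorname{tw}(H)\le\rho(H)/2+2$. Moreover, for every $\delta>0$ there is a constant $C_\delta$ such that $\operatorname{tw}(H)\le(1/3+\delta)\rho(H)+C_\delta$ for all $H$.

*Proof.* See Appendix B. ∎

Together, the two lemmas allow us to approximate any diagram quickly. Let $t(R)=\max\{\operatorname{tw}(H):\rho(H)<R\}$.

**Corollary 4.7 (Fast evaluation).** Fix $R\ge1$ and a diagram $H$ with given nearly tame weights. Then $\operatorname{inj}(H)$ can be computed with error $\tilde O(n^{1-R/2})$ in time $O(n^{t(R)+1})$.

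*Proof.* If $\rho(H)\ge R$, return zero. Otherwise compute $\hom(H)$ by variable elimination in time $O(n^{\operatorname{tw}(H)+1})$. Then subtract the estimates for the proper quotients in (1), obtained recursively. These have fewer vertices, so the recursion has bounded size. ∎

It remains to express the loss through diagrams. *Centers* for a preactivation, or for $f$, are functions $\hat m$ and $\hat v\ge0$ of $\theta$ that lie within $\tilde O(n^{-1/2})$ of its mean and variance over $x$.

**Lemma 4.8 (Gaussian expansion to every order).** Let $Z$ consist of a fixed number of distinct preactivations of one layer, with centers $(\hat m,\hat v)$. Let $\hat Z\sim\mathcal N(\hat m,\operatorname{diag}\hat v)$. Let $\lambda_{i_1\dots i_k}$ be the joint cumulant of $Z_{i_1},\dots,Z_{i_k}$ over $x$, minus the corresponding cumulant of $\hat Z$. Then every $\lambda$ is $\tilde O(n^{-1/2})$. For fixed $J\ge1$ and any fixed smooth $\varphi$ whose derivatives have polynomial growth,

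$$\mathbb E_x\varphi(Z)=\sum_{j<J}\frac{\mathbb E_{\hat Z}(\mathcal D^j\varphi)(\hat Z)}{j!}+\tilde O(n^{-J/2}),\qquad \mathcal D=\sum_{k=1}^{J+1}\frac1{k!}\sum_{i_1,\dots,i_k}\lambda_{i_1\dots i_k}\partial_{i_1}\cdots\partial_{i_k}.\tag{3}$$

The same holds for $Z=f$ and $\varphi=\psi(\cdot,\xi)$, with error $\tilde O(n^{1-J/2})$ in (3).

*Proof.* We interpolate between $Z$ and $\hat Z$, and bound the remainder by Lemma 4.5. See Appendix C. ∎

Let $\mathcal A$ be the algebra of functions of $(b,m,v)$ generated by the three coordinates and by the integrals $\mathbb E(\sigma^p)^{(j)}(m+\sqrt v\,G)$, where $G\sim\mathcal N(0,1)$ and $p,j\ge0$.

**Lemma 4.9 (Cumulants as sums of diagrams).** Suppose that centers are given for layers $1,\dots,l$, and are exact in layer 1. Let $w$ be a row of $W^{l+1}$, or $w=a$ if $l=L$. For fixed $k$ and $K$, the $k$-th cumulant over $x$ satisfies

$$\kappa_k(w^\top h^l)=n^{-k/2}\sum_Hc_H\operatorname{inj}(H)+\tilde O(n^{-K}).$$

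The sum is over a finite list of diagrams in layers $1,\dots,l$. The list and the coefficients do not depend on $n$ or $\theta$. Each weight has entries $\phi(b_i,\hat m_i,\hat v_i)$ with $\phi\in\mathcal A$, multiplied in layer $l$ by a power of $\sqrt n\,w_i$. These weights are nearly tame.

*Proof.* We apply Lemma 4.8 layer by layer. See Appendix C. ∎

We can now state the main result.

**Theorem 4.10 (Deterministic estimation of the loss).** Fix an integer $K\ge1$ and let $\varepsilon=n^{-K}$. There is a deterministic algorithm $\theta\mapsto\hat{\mathcal L}(\theta)$ such that, under Assumptions 4.1–4.4,

$$\big(\mathbb E|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|^p\big)^{1/p}=O(\varepsilon)\quad\text{for every }p\ge1.$$

Its running time is $O\big((n\log n)^r\,n^4\varepsilon^{-1}\big)$. For every $\delta>0$ its running time is also

$$O\big(n^{r+C_\delta}\,\varepsilon^{-2/3-\delta}\big),$$

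where $C_\delta$ depends only on $\delta$.

*Proof.* We compute cumulants by Lemma 4.9 and Corollary 4.7, insert them in (3), and integrate over $\xi$ on a grid. See Appendix D. ∎

The first bound is already smaller than the $n\varepsilon^{-2}$ of [16] when $K>r+3$. As $K$ grows, the second bound approaches the cube root of the cost of sampling.

### 4.3 Trained networks

In this subsection the input is $u=(x,\xi)\in\mathbb R^n$. We keep Assumption 4.4 and also require $\sigma'$ and $\sigma''$ to be bounded. Both corollaries are proved in Appendix E.

**Corollary 4.11 (SGD on a deep network).** Let $\sigma$ be odd, let the biases be absent, and initialize all weights independently from $\mathcal N(0,1/n)$. Train all layers by SGD on the loss $\psi$, with step sizes $\eta_t$ and fresh Gaussian batches of size $N$, where $n\le N\le n^{O(1)}$. Suppose that one of the following holds.

1. The number of steps is fixed and $\eta_t\le n^{o(1)}$.
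2. The number of steps is arbitrary, $\eta_t\le1$ and $\sum_t\eta_t=o(\log n)$. The first and second derivatives of $\psi$ are bounded, and after each step every layer is projected onto an operator-norm ball of fixed radius.

Then Theorem 4.10 applies to the trained network. It still applies if the readout is then refitted on one more such batch by ridge regression, with a fixed positive penalty and Lipschitz labels $y(\xi)$.

In the next setting each neuron can move by a constant multiple of its initial norm in one step, and the data are reused.

**Corollary 4.12 (Feature learning).** Let $f(u)=\frac1n\sum_i\alpha_i\sigma(w_i^\top u)$, where half of the $\alpha_i$ equal $1$ and half equal $-1$. Initialize the $w_i$ independently from $\mathcal N(0,I/n)$. Fix any data set whose input second-moment matrix has bounded operator norm, and any training loss with bounded first and second derivatives in the prediction. Run $o(\log n)$ steps of full-batch gradient descent on the $w_i$, with step size $O(n)$. Then the conclusion of Theorem 4.10 holds, with $r+2$ in place of $r$.

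## 5 Conclusion

We showed that independent weights are not needed to estimate the loss of a wide network faster than by sampling. Symmetry and stability suffice, and they allow the exponent of $1/\varepsilon$ to be lowered from $2$ to nearly $2/3$.

The result has limits. The depth is fixed, and the activation must be smooth, which excludes ReLU. We verify stability only in the settings of Section 4.3, and not for general training to convergence. Finally, the hidden constants grow quickly with $K$ and $L$, so we make no claim about practical widths.

## Deferred proofs

Appendix A bounds diagrams, and Appendix B bounds their treewidth. Appendix C derives the two expansions. Appendix D assembles the algorithm, and Appendix E treats gradient methods.

## Notation

We write $|\cdot|$ for the Euclidean norm and $\kappa$ for joint cumulants. The size of a Jacobian is its operator norm. All $\tilde O$ bounds are uniform over neuron indices and interpolation parameters. They are preserved by bounded products, by averages, and by maxima over polynomially many terms.

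We use the Gaussian Poincaré inequality in $L^p$ [14]. It states that a locally Lipschitz function $F$ of a standard Gaussian vector, in any dimension, satisfies

$$\|F-\mathbb EF\|_{L^p}\le C_p\big\||\nabla F|\big\|_{L^p}.\tag{S1}$$

## A Size of a diagram

In this appendix, expectations and cumulants are over all the Gaussian variables, including $g$. The *edge variables* are $\sqrt nW^l_{ij}$ for $l\ge2$, and $\sqrt n\,\Sigma_{ij}$ for ordered pairs $i\ne j$.

**Lemma A.1.**

1. The entries of a tame vector are $\tilde O(1)$. Applying coordinatewise a $C^1$ function with polynomially bounded gradient to finitely many tame vectors gives a tame vector.
2. The vectors $b^l$, $\sqrt n\,a$, $\operatorname{diag}\Sigma$ and $z^l(x)$ are tame, where $x$ is any unit-norm linear combination of auxiliary standard Gaussian vectors. So are the vectors of means and variances of $z^l$ over $x$. For diagrams in layers $1,\dots,l$, so is $\sqrt n$ times a row of $W^{l+1}$.
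3. The vector of all edge variables has Jacobian $\tilde O(1)$. Each edge variable is $\tilde O(1)$ and has mean $\tilde O(n^{-1/2})$.

*Proof.* (1) The vector $\mathbb Ey$ is constant on classes and has norm $\tilde O(\sqrt n)$, so its entries are $\tilde O(1)$. The fluctuations are bounded by (S1). The second claim then follows from the chain rule.

(2) We have $\|d\Sigma\|_F\le2\|W^1\|_{\rm op}\|dW^1\|_F$, so the claims on the parameters and on $\operatorname{diag}\Sigma$ follow from the assumptions. For the preactivations, use

$$|dz^{l+1}|\le\|dW^{l+1}\|_F|h^l|+\|W^{l+1}\|_{\rm op}|dh^l|+|db^{l+1}|,\qquad h^0=x,$$

and induct using (1). The vectors $\mathbb E_xz^l$ and $\mathbb E_x(z^l)^2$ are smooth functions of $\theta$, and they inherit the bounds by Jensen's inequality.

(3) The Jacobian bound follows as in (2). Let $A$ be the matrix in question. Take disjoint sets $S,S'$ of $\Theta(n)$ neurons in the classes of $i$ and $j$. By symmetry,

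$$|S||S'|\,|\mathbb EA_{ij}|=|\mathbb E\,\mathbf 1_S^\top A\mathbf 1_{S'}|=\tilde O(n).$$

The fluctuations are again bounded by (S1). ∎

In particular, products of nearly tame weights are nearly tame.

Now fix a diagram $H=(V,E)$ with tame weights. Let $X$ be the vector of all edge variables and all weight entries. Its Jacobian is $\tilde O(1)$.

The Wick products $:\!X_{\alpha_1}\cdots X_{\alpha_t}\!:$ are the derivatives at zero of the formal series $s\mapsto e^{s\cdot X}/\mathbb Ee^{s\cdot X}$. Write $X_S$ for the product of a list $S$ of coordinates. Comparing coefficients gives

$$X_S=\sum_{T\subseteq S}:\!X_T\!:\ \mathbb EX_{S\setminus T},\qquad \mathbb E\big[Y:\!X_T\!:\big]=\kappa\big(Y,(X_\alpha)_{\alpha\in T}\big).\tag{S2}$$

Likewise, a nonempty Wick product has mean zero, and it is differentiated in $X$ by the usual product rule.

**Lemma A.2.** Uniformly over deterministic tensors $B$ of a fixed order $t$,

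$$\sum_\alpha B_\alpha:\!X_{\alpha_1}\cdots X_{\alpha_t}\!:\ =\tilde O(\|B\|_F).$$

Consequently, the tensor $\big(\kappa(Y,X_{\alpha_1},\dots,X_{\alpha_t})\big)_\alpha$ has Frobenius norm $\tilde O(\|Y\|_{L^2})$.

*Proof.* The case $t=0$ is trivial. For $t\ge1$, the sum $F(X)$ has mean zero. By (S1) and the inequalities of Hölder and Minkowski,

$$\|F(X)\|_{L^p}\le\tilde O(1)\Big(\sum_\beta\|\partial_\beta F(X)\|_{L^{2p}}^2\Big)^{1/2}.$$

Each $\partial_\beta F$ consists of $t$ sums of order $t-1$, whose coefficients are the slices of $B$ with one index equal to $\beta$. Induction gives the first claim. The second follows from (S2) by duality. ∎

For an injective labeling, the summand of $\operatorname{inj}(H)$ is $n^{-|E|/2}X_S$, where the list $S=V\sqcup E$ has one factor for each vertex and each edge. A nonempty sublist $B$ defines a graph, consisting of its edges, their endpoints, and its vertices. Let $v(B)$ be the number of vertices of this graph. Put $\omega(B)=1$ if the graph is a tree, possibly a single vertex, and $\omega(B)=2$ otherwise. Parallel edges count as a cycle.

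By symmetry, the joint cumulant $\kappa_B$ of the factors in $B$ does not depend on the injective labeling.

**Lemma A.3.** We have $\kappa_B=\tilde O\big(n^{-(v(B)-\omega(B))/2}\big)$.

*Proof.* For a single factor this is Lemma A.1. Otherwise choose a factor $\alpha\in B$, fix its labels, and apply Lemma A.2 with $Y=X_\alpha$. Varying the other labels produces $\Omega(n^{v(B)-v(\alpha)})$ different entries of the cumulant tensor, all equal to $\kappa_B$. Hence

$$\kappa_B=\tilde O\big(n^{-(v(B)-v(\alpha))/2}\big).$$

This proves the claim if $\omega(B)=2$, or if $B$ contains a vertex factor.

In the remaining case $B$ is a tree made of edge factors. Choose a leaf $u$ with edge $\alpha=uw$, and fix the label of $w$. Let $J$ be half of the class of $u$, avoiding that label. Let $Y$ be $|J|^{-1/2}$ times the sum of $X_\alpha$ over the labels of $u$ in $J$. Then $Y=\tilde O(1)$ by (S1) and Lemma A.1. Labeling the other vertices outside $J$ produces $\Omega(n^{v(B)-2})$ entries equal to $|J|^{1/2}\kappa_B$. This gives the additional factor $n^{-1/2}$. ∎

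**Proof of Lemma 4.5.** First let the weights be tame, and allow $P=\emptyset$. By (S2) and symmetry,

$$\operatorname{inj}_P(H)=n^{-|E|/2}\sum_{T\subseteq S}\ \sum_{\pi}\ \prod_{B\in\pi}\kappa_B\ \sum_\iota:\!X_T\!:,$$

where $\pi$ runs over the partitions of $S\setminus T$.

Fix $T$ and $\pi$. Let $V_0$ be the union of $P$ and the vertex set of the graph of $T$. The coefficient tensor of the last sum has at most $n^{|V_0|-|P|}$ nonzero entries, each at most $n^{|V|-|V_0|}$. By Lemmas A.2 and A.3, the term is $\tilde O(n^{\gamma/2})$, where

$$\gamma=2|V|-|E|-|P|-|V_0|-\sum_{B\in\pi}\big(v(B)-\omega(B)\big).$$

Take as pieces those connected components of the graphs of $T$ and of the $B\in\pi$ that contain an edge. They partition $E$. For each $B$ we have

$$v(B)-\omega(B)\ge\sum_{Q\subseteq B}\big(v(Q)-\omega(Q)\big).$$

Indeed, this is an equality if the graph of $B$ is connected. If it has $q\ge2$ components, the right side is at most $v(B)-q$. Similarly,

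$$|V_0|\ge\sum_{Q\subseteq T}\big(v(Q)-\omega(Q)\big)+\mathbf 1_{P\ne\emptyset}.$$

Since $H$ is connected, so is the incidence graph. Thus

$$c(I)=\sum_Q(v(Q)-1)-|V|+1,\qquad \sum_Qc(Q)=|E|-\sum_Q(v(Q)-1).\tag{S3}$$

Using $(c(Q)-1)_+=c(Q)+1-\omega(Q)$, we obtain

$$\rho(H)\le2c(I)+\sum_Q(c(Q)-1)_+=|E|-2|V|+2+\sum_Q\big(v(Q)-\omega(Q)\big).$$

Therefore $\gamma\le2-\rho(H)-|P|-\mathbf 1_{P\ne\emptyset}$. This proves both bounds for tame weights.

Now let the weights be $y^v+e^v$, with $y^v$ tame and $e^v_i=\tilde O(n^{-1/2})$. Expand the product, and consider the term that uses $e^v$ exactly for $v\in P$. It is a sum over at most $n^{|P|}$ labelings of $P$. Each summand is $\tilde O(n^{-|P|/2})$ times a pinned tame diagram with weight $1$ on $P$. The latter is $\tilde O(n^{1-\rho(H)/2-|P|/2})$, so the term is $\tilde O(n^{1-\rho(H)/2})$. ∎

## B Treewidth of a diagram

Fix a partition that attains $\rho=\rho(H)$. Recall that the treewidth of a graph is the maximum over its blocks, and that deleting a vertex lowers it by at most one.

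**The first bound.** Every graph $G$ satisfies $\operatorname{tw}(G)\le(c(G)+3)/2$. This is clear for a block that is an edge or a cycle. Any other block has a vertex of degree at least three. Deleting it leaves the block connected and lowers the cycle rank by at least two, so induction applies.

We can make $I$ a forest by deleting at most $c(I)$ vertices of $H$. Every remaining cycle of $H$ then lies in a single piece, since a cycle through several pieces gives a closed trail in $I$. Every remaining block thus lies in a single piece. Hence

$$\operatorname{tw}(H)\le c(I)+\max_Q\frac{c(Q)+3}2\le\frac\rho2+2.$$

**The second bound.** We use the theorem of [9]: for each $\delta>0$, every simple graph with $N$ vertices and maximum degree at most three has pathwidth at most $(1/6+\delta)N+O_\delta(1)$.

It follows that a connected multigraph $G$ of minimum degree at least two satisfies

$$\operatorname{pw}(G)\le(1/3+2\delta)\,c(G)+O_\delta(1).\tag{S4}$$

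To see this, replace each vertex of degree above three by a path of vertices of degree three. The result has the same cycle rank and contains $G$ as a minor. It is either a cycle or a subdivision of a cubic multigraph with $2c(G)-2$ vertices. Apply [9] to the underlying simple graph of this multigraph. Each subdivided edge can then be inserted after a bag containing its ends, using two extra vertices per bag.

We may assume that $H$ is 2-connected. Indeed, the edges of a piece that lie in a given block form a connected subgraph, and restricting to the block increases neither $c(I)$ nor any $c(Q)$. If there is only one piece, then $c(H)\le\rho+1$ and (S4) suffices.

Otherwise, call a vertex a *terminal* if it belongs to several pieces. By 2-connectivity, each piece has at least two terminals. After the non-terminal vertices are removed, $I$ has minimum degree at least two, and $\sum(\deg-2)=2c(I)-2$. Hence at most $c(I)$ pieces have four or more terminals.

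Fix an integer $M\ge1/\delta$. Call a piece *small* if it has at most three terminals and $c(Q)\le M$. At most $c(I)+\rho/M$ pieces are not small. Form $H'$ by replacing each small piece with a new vertex joined to its terminals. Then $H'$ is connected and has minimum degree at least two. By (S3), applied with the new stars as pieces,

$$c(H')=c(I)+\sum_{Q\text{ not small}}c(Q)\le(1+1/M)\,\rho.$$

Take a path decomposition of $H'$ satisfying (S4). Represent the vertices by real intervals, so that adjacent vertices overlap in positive length. For each new vertex with three neighbors, choose points $p_1<p_2<p_3$, one in each of the three overlaps, and order the neighbors accordingly. Choose all these points distinct.

Remove the interval of the new vertex. Extend the first neighbor along $[p_1,p_2]$ and the third along $[p_2,p_3]$. For a new vertex with two neighbors, make only the first extension. Each such operation increases the number of intervals over a point only at its own $p_2$, and only by one. So the width grows by at most one in total, and the terminals of each small piece now share a bag.

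Finally, attach to that bag a tree decomposition of the piece, with its terminals added to every bag. This has width at most $M+4$. We obtain

$$\operatorname{tw}(H)\le\max\big\{M+4,\ (1/3+2\delta)(1+\delta)\rho+O_\delta(1)\big\}.$$

Renaming $\delta$ proves Lemma 4.6. ∎

## C Expansions of the network

In this appendix $\mathbb E$ is taken with $\theta$ fixed, and $\nabla$ is the gradient in $x$. The $\tilde O$ bounds still refer to all the randomness.

Let $x'$ be an independent copy of $x$, and put $x_t=tx+\sqrt{1-t^2}\,x'$. Following [13], define

$$\Gamma(F,G)(x)=\int_0^1\mathbb E_{x'}\big\langle\nabla F(x),(\nabla G)(x_t)\big\rangle\,dt,\qquad\Gamma_i=Z_i,\qquad\Gamma_{i_1\dots i_kj}=\Gamma(Z_j,\Gamma_{i_1\dots i_k}).$$

The Gaussian covariance identity $\operatorname{Cov}(F,G)=\mathbb E\,\Gamma(F,G)$ gives

$$\mathbb E[\Gamma_{i_1\dots i_k}\varphi(Z)]=\mathbb E\Gamma_{i_1\dots i_k}\,\mathbb E\varphi(Z)+\sum_j\mathbb E[\Gamma_{i_1\dots i_kj}\,\partial_j\varphi(Z)].\tag{S5}$$

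Iterating (S5) for powers of a linear combination of the $Z_i$ gives the recursion between moments and cumulants. Hence the symmetrization of $\mathbb E\Gamma_{i_1\dots i_k}$ equals $\kappa(Z_{i_1},\dots,Z_{i_k})/(k-1)!$.

**Lemma C.1.** For $Z$ as in Lemma 4.8 and $k\ge2$, we have $\Gamma_{i_1\dots i_k}=\tilde O(n^{1-k/2})$. For $i\ne j$, we have $\operatorname{Cov}(Z_i,Z_j)=\tilde O(n^{-1/2})$.

*Proof.* In the first layer $\Gamma_{ij}=\Sigma_{ij}$ and the higher terms vanish, so Lemma A.1 applies. Otherwise $Z_i=w_i^\top h^l$ up to a constant.

We claim that $n^{k/2}\Gamma_{i_1\dots i_k}$ is, up to that constant when $k=1$, a finite sum of averages of terms $\hom(H)$ with bounded coefficients. The averages are over interpolation parameters and auxiliary Gaussian vectors. Each $H$ lies in layers $1,\dots,l$. Its weights are products of vectors $\sqrt n\,w_i$ and $\sigma^{(j)}(z^{l'}(\tilde x))$, where each $\tilde x$ is a unit-norm combination of $x$ and auxiliary copies of $x$.

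For $k=1$ the diagram is a single vertex. For the inductive step, differentiate one vertex weight of $H$ and use

$$\nabla z^{l'+1}_i=\sum_jW^{l'+1}_{ij}\sigma'(z^{l'}_j)\nabla z^{l'}_j,\qquad\langle\nabla z^1_i,\nabla z^1_j\rangle=\Sigma_{ij}.$$

The inner product with $\sqrt n\,\nabla Z_j$ therefore attaches a path to that vertex. The path descends to the first layer, crosses a $\Sigma$-edge, and ascends to a new vertex carrying $\sqrt n\,w_j$. The diagram remains connected, which proves the claim.

All these weights are tame. By (1) and Lemma 4.5, $\hom(H)=\tilde O(n)$, which gives the first bound.

For the second bound, use $\operatorname{Cov}(Z_i,Z_j)=\mathbb E\Gamma_{ij}$. Regard $w_i$ and $w_j$ as edges to two pinned vertices of layer $l+1$. Group the remaining labels by their coincidences, and apply the pinned bound of Lemma 4.5 with $|P|=2$. ∎

**Proof of Lemma 4.8.** Lemma C.1 and the definition of centers give $\lambda=\tilde O(n^{-1/2})$. Take $\hat Z$ independent of $x$, and let

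$$Y_s=\hat m+s(Z-\hat m)+\sqrt{1-s^2}\,(\hat Z-\hat m).$$

Let $\mathcal D_s$ be $\mathcal D$ with its terms of order $k$ multiplied by $s^k$, and let $\mathcal D_s'$ be its derivative in $s$. Integration by parts in $\hat Z$, followed by $J+1$ applications of (S5), gives

$$\begin{aligned}\frac d{ds}\mathbb E\varphi(Y_s)&=\sum_i\mathbb E[(Z_i-\hat m_i)\partial_i\varphi(Y_s)]-s\sum_i\hat v_i\,\mathbb E\,\partial_i^2\varphi(Y_s)\\&=\mathbb E(\mathcal D_s'\varphi)(Y_s)+s^{J+1}\sum_{i_1,\dots,i_{J+2}}\mathbb E\big[\Gamma_{i_1\dots i_{J+2}}\,\partial_{i_1}\cdots\partial_{i_{J+2}}\varphi(Y_s)\big].\end{aligned}$$

Apply this identity to $\varphi_s=\sum_{j<J}(\mathcal D-\mathcal D_s)^j\varphi/j!$, and add the contribution of $\partial_s\varphi_s$. The sum telescopes, leaving

$$\frac d{ds}\mathbb E\varphi_s(Y_s)=\frac{\mathbb E\big(\mathcal D_s'(\mathcal D-\mathcal D_s)^{J-1}\varphi\big)(Y_s)}{(J-1)!}+s^{J+1}\sum\mathbb E\big[\Gamma_{i_1\dots i_{J+2}}\,\partial_{i_1}\cdots\partial_{i_{J+2}}\varphi_s(Y_s)\big].$$

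The first term contains $J$ factors $\lambda$, and in the second $\Gamma_{i_1\dots i_{J+2}}=\tilde O(n^{-J/2})$. For preactivations we have $Y_s=\tilde O(1)$, so all derivatives of $\varphi$ at $Y_s$ are $\tilde O(1)$. For the output we have $Y_s=\tilde O(\sqrt n)$, so they are $\tilde O(n)$ by Assumption 4.4. Integrating over $s\in[0,1]$ proves (3). ∎

**Proof of Lemma 4.9.** We prove the following statement by induction on $l$. Fix the classes and the coincidence pattern of $j_1,\dots,j_k$. Then, to any prescribed inverse-polynomial accuracy, $\kappa(h^l_{j_1},\dots,h^l_{j_k})$ is a fixed linear combination of sums $\operatorname{inj}_P(H)$ with weights from $\mathcal A$. The diagrams lie in layers $1,\dots,l$. Their vertices in layer $l$ are exactly the pinned ones, which carry the distinct labels among $j_1,\dots,j_k$.

Let $Z$ consist of the preactivations with these distinct labels. The cumulant is a polynomial in moments of the form $\mathbb E\prod_i\sigma(Z_i)^{p_i}$. Replace each moment by the formal power series

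$$\mathbb E\Big(e^{\mathcal D}\prod_i\sigma^{p_i}\Big)(\hat Z)$$

in the variables $\lambda$. Since the coordinates of $\hat Z$ are independent, the coefficients are sums of products of functions from $\mathcal A$, one for each label. They are $\tilde O(1)$. By Lemma 4.8, the true cumulant equals the part of degree below $J$ of the resulting series, up to $\tilde O(n^{-J/2})$.

Every monomial that occurs connects all the labels through the index sets of its factors. Indeed, suppose that the labels split into two nonempty groups, and that no factor meets both. Set to zero every $\lambda$ that meets both groups. This does not change the coefficient of the monomial. But the formal moments now factor over the two groups, so the formal cumulant vanishes.

For $l=1$, the only nonzero $\lambda$ are $\lambda_{ij}=\Sigma_{ij}$ with $i\ne j$, and the statement follows. For $l\ge2$, multilinearity gives

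$$\lambda_{i_1\dots i_q}=\sum_{e_1,\dots,e_q}\prod_{t=1}^qW^l_{i_te_t}\ \kappa(h^{l-1}_{e_1},\dots,h^{l-1}_{e_q})+\mathbf 1_{q=1}(b^l_{i_1}-\hat m_{i_1})-\mathbf 1_{q=2,\,i_1=i_2}\hat v_{i_1}.$$

Split this sum by classes and coincidences, and insert the inductive expansions. Their errors are multiplied by $\tilde O(n^{q/2})$ with $q\le J+1$. This is harmless, because their accuracy is arbitrary.

Each $\lambda$ is now a combination of connected pinned diagrams containing its indices. Each monomial therefore yields connected diagrams. Grouping by the coincidences between the free labels of different factors turns the products into injective sums. This completes the induction.

Finally, multiply by $\prod_tw_{j_t}=n^{-k/2}\prod_t(\sqrt n\,w_{j_t})$ and sum over $j_1,\dots,j_k$. This gives the stated expansion.

The generating integrals of $\mathcal A$ satisfy $\partial_v\phi=\frac12\partial_m^2\phi$. So every function in $\mathcal A$ is $C^1$ on $v\ge0$, with a polynomially bounded gradient. By Lemma A.1, its values at the true means and variances form a tame vector. Its values at the centers differ from these by $\tilde O(n^{-1/2})$. ∎

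## D The algorithm

We use one quadrature rule. Let $G$ be a Schwartz function on $\mathbb R^q$. For every $j>q$, Poisson summation gives

$$\Big|n^{-q}\sum_{u\in\mathbb Z^q/n}G(u)-\int G\Big|\le C_jn^{-j}\max_{|\beta|=j}\|\partial^\beta G\|_{L^1}.\tag{S6}$$

Our integrands are a Gaussian density times a function that is polynomially bounded in $n$ and $u$, in every $L^p$. Restricting the sum to $|u|\le\log n$ thus changes it by less than any power of $1/n$.

In particular, each one-dimensional Gaussian integral in $\mathcal A$, or in (3) for the output, can be computed in time $O(n\log n)$ with error $\tilde O(n^{-j})$ for every $j$. Diagrams have polynomially many terms, so these errors are negligible.

**Step 1: centers.** Fix $\xi$ with $|\xi|\le\log n$. Compute $\Sigma$, and take the exact centers in layer 1.

Given centers up to layer $l$, estimate the mean and variance of each preactivation in layer $l+1$ by Lemma 4.9 and Corollary 4.7, with $R=2$. Replace a negative variance estimate by zero. The errors are $\tilde O(n^{-1/2})$, so these estimates are centers. Since $t(2)\le2$, the total time is $O(n^4)$.

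**Step 2: the conditional loss.** Put $J=2K+3$ and $R=2K+4$. Estimate the first $J+1$ cumulants of $f$ in the same way. The errors are $\tilde O(n^{1/2-R/2})=\tilde O(n^{-K-3/2})$.

Use the first two estimates as centers for $f$. Evaluate the sum in (3), with the $\lambda$ of orders one and two replaced by zero and the higher ones by their estimates. This sum is a polynomial in the $\lambda$ with coefficients $\tilde O(n)$. We therefore obtain

$$F(\xi)=\mathbb E_x\psi(f(x,\xi),\xi)$$

with error $\tilde O(n^{-K-1/2})$, in time $O(n^{t(2K+4)+1})$.

**Step 3: integration over $\xi$.** We have $\|U\|_F=\tilde O(\sqrt n)$, and the norm of a coordinatewise product of vectors is at most the product of their norms. For $|\xi|\le\log n$ and $|\beta|\ge1$, the chain rule and Lemma A.1 thus give $|\partial_\xi^\beta h^l|=\tilde O(n^{|\beta|/2})$. Hence $\partial^\beta F(\xi)=\tilde O(n^{1+|\beta|/2})$.

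For larger $|\xi|$, each derivative is polynomially bounded in $n$ and $|\xi|$, and the Gaussian density makes its contribution negligible. So (S6), applied to $F$ times the Gaussian density, has error $\tilde O(n^{1-j/2})$ for every $j$.

We run Steps 1 and 2 at the $O((n\log n)^r)$ grid points. The quadrature weights are positive and have bounded sum, so the total error is $\tilde O(n^{-K-1/2})$. This is $O(\varepsilon)$ in every $L^p$.

By Lemma 4.6,

$$t(2K+4)+1\le\min\big\{K+4,\ (2/3+\delta)K+O_\delta(1)\big\}.$$

This gives both running times and proves Theorem 4.10. ∎

## E Stability of gradient methods

In both corollaries the initialization is symmetric, and each update commutes with relabelings within classes. So Assumption 4.1 holds.

**Proof of Corollary 4.11.** Let $g$ contain the standardized initialization and all batches. Treat $[W^1,U]$ as the first layer and $a^\top$ as layer $L+1$, and put $h^0=u$. For a direction $V=(V^1,\dots,V^{L+1})$ in parameter space, define

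$$D(V,u)^2=\|V\|_F^2+\sum_l|V^lh^{l-1}(u)|^2.$$

The chain rule gives

$$\begin{aligned}\partial_Vz^l&=V^lh^{l-1}+W^l\partial_Vh^{l-1},\\ \partial_V\partial_{V'}z^l&=V^l\partial_{V'}h^{l-1}+V'^l\partial_Vh^{l-1}+W^l\partial_V\partial_{V'}h^{l-1},\\ \partial_V\partial_{V'}h^l&=\sigma''(z^l)\odot\partial_Vz^l\odot\partial_{V'}z^l+\sigma'(z^l)\odot\partial_V\partial_{V'}z^l.\end{aligned}$$

The same formulas hold for an input direction $u'$, with $V'=0$ and $\partial_{u'}h^0=u'$. By induction on the layer, the loss $\ell=\psi(f(u),\xi)$ satisfies

$$|\partial_V\ell|\le B\,D(V,u),\qquad|\partial_V\partial_{V'}\ell|\le B\,D(V,u)D(V',u),\qquad|\partial_V\partial_{u'}\ell|\le B\,D(V,u)|u'|.$$

Here $B$ is a polynomial in the operator norms of the layers, multiplied by the largest first or second derivative of $\psi$ on the batch.

For a batch $u_1,\dots,u_N$, put

$$S=\max_l\Big\|\frac1N\sum_\nu h^l(u_\nu)h^l(u_\nu)^\top\Big\|_{\rm op}.$$

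The batch average of $D(V,u_\nu)^2$ is at most $(1+S)\|V\|_F^2$. Let $c_t=B(1+S)$ at step $t$. By Cauchy–Schwarz, the batch gradient has Frobenius norm at most $c_t$. Its Jacobian is at most $c_t$ in the parameters, and at most $c_tN^{-1/2}$ in the batch.

Projection onto a convex set is 1-Lipschitz. Since $N\ge n$, the local Lipschitz constant $\Lambda_t$ of $g\mapsto\theta_t$ therefore satisfies

$$\Lambda_{t+1}+n^{-1/2}\le(1+\eta_tc_t)(\Lambda_t+n^{-1/2}),\qquad\Lambda_0=n^{-1/2}.\tag{S7}$$

Given the current weights, $h^l$ and $f$ are odd functions of $u$. Their Lipschitz constants are at most a polynomial $A\ge1$ in the operator norms. Hence they are centered and sub-Gaussian with constant $O(A)$.

An $N\times n$ matrix with independent, identically distributed rows of this kind has norm at most $CA(\sqrt N+\sqrt n+\tau)$, except with probability $2e^{-c\tau^2}$ [15, Theorem 5.39 and Remark 5.40]. The conditional $L^p$ norm of $S$ is therefore at most $C_pA^2$. Moreover, if $A=\tilde O(1)$, then $f$ and $\xi$ are $\tilde O(1)$ on the whole batch.

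In case 1, induction on $t$ shows that the operator norms and $c_t$ are $\tilde O(1)$. Then (S7) gives $\Lambda_t=\tilde O(n^{-1/2})$.

In case 2, the operator norms are bounded after the first step. Thus $c_0$ has bounded moments, and so does each later $c_t$ conditionally on the past. It follows that

$$\mathbb E\prod_t(1+\eta_tc_t)^p\le\exp\Big(C_p\sum_t\eta_t\Big)=n^{o(1)},$$

and again $\Lambda_t=\tilde O(n^{-1/2})$. This verifies Assumptions 4.2 and 4.3 in both cases.

For the ridge step, let $\Phi$ have rows $N^{-1/2}h^L(u_\nu)^\top$, and let $y$ have entries $N^{-1/2}y(\xi_\nu)$. By the bounds above, $\|\Phi\|_{\rm op}$ and $|y|$ are $\tilde O(1)$, and both $\Phi$ and $y$ have Jacobian $\tilde O(n^{-1/2})$. For a fixed penalty $\mu>0$, the same two bounds follow for $a=(\Phi^\top\Phi+\mu I)^{-1}\Phi^\top y$. ∎

**Proof of Corollary 4.12.** The two classes are given by the signs $\alpha_i$, and $a=\alpha/n$.

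By Cauchy–Schwarz, the second derivative of $n$ times the empirical loss in a direction $V$ has absolute value at most

$$\frac CN\sum_\nu|Vu_\nu|^2\le C'\|V\|_F^2.$$

Each step is therefore $O(1)$-Lipschitz. It also moves each row by $O(1)$, because the update is an average of the inputs with bounded coefficients.

The final weight matrix thus has Frobenius norm $\tilde O(\sqrt n)$ and is $n^{-1/2+o(1)}$-Lipschitz in $g$. By Gaussian concentration and a net argument, it differs from its expectation by $\tilde O(1)$ in operator norm. The expectation has equal rows within each class, and it may have operator norm of order $\sqrt n$ or more. We now move this spike into $U$.

Put the columns that act on $\xi$ into $U$. Write the remaining matrix as

$$W=W^\circ+MB.$$

Here $M\in\mathbb R^{n\times2}$ indicates the classes, and the two rows of $B$ are the class averages of the rows of $W$. Subtracting class averages is an orthogonal projection that annihilates $\mathbb EW$, so $\|W^\circ\|_{\rm op}=\tilde O(1)$. The Jacobian of $B=\frac2nM^\top W$ is $\tilde O(n^{-1})$.

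Add two unused Gaussian coordinates to the input, and define

$$\tilde B=[B,\ n^{-1/2}I_2],\qquad\Theta=(\tilde B\tilde B^\top)^{-1/2}\tilde B,\qquad\Pi=I-\Theta^\top\Theta.$$

The derivative of the polar factor satisfies $\|d\Theta\|_F\le\|d\tilde B\|_F/s_{\min}(\tilde B)$, and $s_{\min}(\tilde B)\ge n^{-1/2}$. Hence $\Theta$ has Jacobian $\tilde O(n^{-1/2})$.

For independent standard Gaussian vectors $\tilde x$ and $\xi'\in\mathbb R^2$, the vector $Wx$ has the same law as

$$[W,0]\,\Pi\,\tilde x+[W,0]\,\Theta^\top\xi'.$$

Since $\tilde B\Pi=0$, the first matrix equals $[W^\circ,-n^{-1/2}M]\,\Pi$. It has operator norm $\tilde O(1)$ and Jacobian $\tilde O(n^{-1/2})$, and we take it as $W^1$. The second matrix has Frobenius norm $\tilde O(\sqrt n)$ and Jacobian $\tilde O(1)$, and we append it to $U$.

This change of parameters is computed from the final weights in time $O(n^2)$. It commutes with relabelings within classes and leaves $\mathcal L$ unchanged. The new parameters satisfy Assumptions 4.1–4.3 with $r+2$ in place of $r$, so Theorem 4.10 applies. ∎
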